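# Knowing How Much, Not Who: Tight Bounds for Consumer Utility Maximization with Anonymous Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-item consumer utility maximization when the mechanism receives a predicted list of the $n$ values, with no names attached. Goldner, Mohan and Tsilivis showed that predicting the highest value leaves a $\log n$ gap to the first-best, and left open whether posted prices are optimal in the presence of predictions. We determine how far their impossibility extends.

Offline, a correct list of distinct values yields exactly $3/4$ of the first-best in the worst case, and $1/2$ deterministically. Sequential posted prices lose a factor $\Omega(\log n/\log\log n)$ with the same information. We then find the optimal offline ratio, up to constants, for every number of wrong entries and every multiplicity of ties. For distinct values and a known error bound, we do the same in the online random-order model. In both models, the number of errors needed to restore the $\log n$ gap for distinct values is $\Theta(\log n\log\log n)$.

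## 1 Introduction

A planner has one item and $n$ agents with private values. She can screen them with payments, but the payments are burnt, so her objective is the winner's value minus what is paid. Without side information, the best truthful approximation to the highest value, called the first-best ($\mathrm{FB}$), is $\Theta(\log n)$ [HR08].

**Anonymous Predictions.** Goldner, Mohan and Tsilivis [GMT26] obtain a constant approximation from a prediction of *who* has the highest value. They also prove that knowing *how much* that value is does not help any truthful mechanism, even offline. For the full list of values, they point to a lower bound of Qiao and Valiant [QV23], which concerns online posted prices. They note that it is unknown whether posted prices are optimal when predictions are available [GMT26, Section 4.1].

**Our Work.** Posted prices are not optimal, and offline, knowing how much can replace knowing who. Given a correct list of distinct values, a deterministic mechanism with no payments always serves one of the two highest agents. This leads to the exact consistency: $1/2$ for deterministic mechanisms and $3/4$ for randomized ones (Theorem 1).

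Our main result (Theorem 2) measures how this advantage decays. Let $\lambda=\ln n/\ln\ln n$. Suppose at most $\Delta$ entries of the list are wrong and no value is listed more than $\mu$ times. With $m=\Delta+1$, the optimal offline approximation ratio to $\mathrm{FB}$, among mechanisms that are truthful in expectation, is
$$
\Theta\!\left(\min\{m,\sqrt{m\lambda},\ln n\}+\frac{\ln\mu}{\ln(2+(\ln\mu)/m)}\right).
$$
One mechanism attains this without knowing $\Delta$. The lower bound holds even when $\mathrm{FB}$ is also given exactly. So the impossibility of [GMT26] survives revealing all but $O(\log n\log\log n)$ of the values, and for distinct lists this is best possible.

Theorem 3 treats the online random-order model of [GMT26], with distinct values and $\Delta$ known. For distinct lists, the optimal ratios are as follows, up to constants.

| Errors ($m=\Delta+1$) | Offline | Online |
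|---|---|---|
| $m\le\lambda$ | $m$ | $\lambda$ |
| $\lambda\le m\le\ln n\ln\ln n$ | $\sqrt{m\lambda}$ | $\sqrt{m\lambda}$ |
| $m\ge\ln n\ln\ln n$ | $\ln n$ | $\ln n$ |

### 1.1 Related Work

**Utility Maximization.** Hartline and Roughgarden [HR08] established the $\Theta(\log n)$ gap, and our Lemma 1 is a truncated form of their mechanism. Recent work treats multidimensional Bayesian settings [GLT26, CLW26].

**Predictions.** The closest result is [QV23, Theorem 5]. It shows that random-order pen testing, which corresponds to posted prices, has ratio $\Theta(\lambda)$ when the list is exact and may contain ties. We borrow their geometrically growing levels of values and, online, their idea of waiting for a gap among the unseen values. Our bounds cover all truthful mechanisms and any number of wrong entries. Tang and Wang [TW26] study revenue under anonymous distributional information.

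**Cross-Checking Reports.** Using other agents' reports to learn about an agent is classical [CM88]. Known counts of types are used for implementation in [Pik93, BK11, Vac26], and peer information is used for allocation without transfers in [NP24]. Our parity rule adapts a folklore strategy from hat-guessing puzzles. Such puzzles were applied to auctions in [AFG+05].

## 2 Preliminaries

A profile is a vector $v\in\mathbb R_{\ge0}^n$, with sorted entries $v_{(1)}\ge\dots\ge v_{(n)}$ and $\mathrm{FB}=v_{(1)}$. A *list* is a multiset $P=\{p_1\ge\dots\ge p_n\}$ of nonnegative numbers. We set $p_j=v_{(j)}=0$ for $j>n$.

The *multiplicity* of $P$ is its largest number of equal entries. The *holes* of $v$ are the elements of the multiset difference $P\setminus v$, and the *error* of $v$ is $|P\setminus v|$. In any interval, the numbers of bids and of entries differ by at most the error.

Mechanisms know $P$. They are individually rational, charge nonnegative payments, and are dominant-strategy truthful in expectation over their coins. These requirements apply to **all** bid profiles, including those that contain ties or contradict $P$. By Myerson's characterization [Mye81], such a mechanism is the same as an allocation rule with $\sum_i x_i(v)\le1$ and each $x_i$ nondecreasing in $v_i$. Agent $i$'s utility is then
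$$
u_i(v)=\int_0^{v_i}x_i(z,v_{-i})\,dz. \tag{1}
$$
The consumer utility is $U(v)=\sum_i u_i(v)$. A mechanism is *$\gamma$-consistent* if $U\ge\gamma\,\mathrm{FB}$ whenever the error is zero. An agent *accepts* a price if her bid strictly exceeds it.

Let $R(n,\mu,\Delta)$ be the infimum of the $\alpha$ such that, for every list of multiplicity at most $\mu$, some mechanism has $U\ge\mathrm{FB}/\alpha$ on all profiles of error at most $\Delta$. Outside Section 3.1 we assume $n\ge16$, and we use $\lambda\ge\max\{e,\sqrt{\ln n}\}$. Define
$$
A(m)=\min\{m,\sqrt{m\lambda},\ln n\},\qquad B(m)=\frac{\ln\mu}{\ln(2+(\ln\mu)/m)}.
$$
Both are nondecreasing in $m$. All hidden constants are absolute.

## 3 Offline Mechanisms with a List of Values

### 3.1 Warm-up: A Correct List

**Theorem 1.** *Let $n\ge2$. For lists with distinct entries, the optimal worst-case offline consistency is $1/2$ for deterministic mechanisms and $3/4$ for randomized ones. The latter is attained by a fair coin over two deterministic truthful mechanisms.*

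When the list is correct, the other bids reveal whether an agent is the highest. The obstacle is that this agent could copy someone else's bid, after which both would appear to be the highest. Parity separates them.

Say that agent $i$ has *type* $k\in\{1,2\}$ if the other bids are exactly the entries of $P$ other than $p_k$. Assigning $p_k$ to $i$ then completes a permutation from agents to ranks, whose sign we call the *sign* of $i$. Type and sign do not depend on $i$'s bid.

**Parity Mechanism $\mathcal M_{\rm parity}(\varepsilon)$, for $\varepsilon=\pm1$.** Give the item for free to an agent of type 1 and sign $\varepsilon$, or of type 2 and sign $-\varepsilon$, if there is one.

*Proof of Theorem 1.* Suppose agents $i\ne j$ have types $k$ and $k'$. Comparing their two descriptions of the bids gives $\{p_{k'},v_i\}=\{p_k,v_j\}$ as multisets.

- If $k\ne k'$, then $v_i=p_k$ and $v_j=p_{k'}$. The two permutations coincide, so the signs agree.
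- If $k=k'$, then $v_i=v_j$. The permutations differ by a transposition, so the signs differ.

Thus at most one agent qualifies, and $\mathcal M_{\rm parity}(\varepsilon)$ is feasible and truthful. On a correct list, it earns $p_1$ for one choice of $\varepsilon$ and $p_2$ for the other.

If $p_2\ge p_1/2$, a fixed $\varepsilon$ earns at least $p_1/2$. A random $\varepsilon$ earns $(p_1+p_2)/2\ge3p_1/4$.

If $p_2<p_1/2$, the second-price auction earns more than $p_1/2$. For the randomized bound, draw $\varepsilon$ and offer each type-1 agent the price $0$ if her sign is $\varepsilon$, and $p_2$ otherwise. Two type-1 agents have opposite signs and a common bid of at most $p_2$, so they cannot both accept. The utility on a correct list is $p_1-p_2/2\ge3p_1/4$.

For optimality, take $p_1=1$ and $p_2=1/2$, and fix $v_j=p_j$ for $j\ge3$. When agents 1 and 2 both bid $1/2$, one of them, say agent 1, is served with probability $q\le1/2$. In a deterministic mechanism, $q=0$. Now raise $v_1$ to $1$, which makes the list correct. By (1), $u_1\le q/2+x_1/2$. The others get at most $(1-x_1)/2$ in total, so $U\le(1+q)/2$. ∎

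Mixing with the prior-free mechanism of [HR08] gives constant consistency together with constant robustness to the optimal lottery, the benchmark of [GMT26].

For distinct values, even one anonymous number suffices: the sum of all values except the highest. Serve an agent for free with probability $1/2$ whenever the other bids are distinct and have the predicted sum. Any two such agents have equal bids, so there cannot be three. This rule is $1/2$-consistent.

### 3.2 A List with Errors and Ties

**Theorem 2.** *For all $n\ge16$, $1\le\mu\le n$ and $\Delta\ge0$,*
$$
R(n,\mu,\Delta)=\Theta\big(A(\Delta+1)+B(\Delta+1)\big).
$$
*The upper bound is attained without knowledge of $\Delta$. The lower bound holds even if $\mathrm{FB}$ is given exactly and, when $\mu=1$, even if the true values are distinct.*

The mechanism cuts the range of values into $J$ equal bands. It tries to offer the bottom of a band as a price to the agents above that band. The agents inside the band also accept, and they may be $r=n^{O(1/J)}$ times as numerous. However, an agent inside the band usually leaves one extra hole there when her own bid is hidden. We therefore divide the probability of an offer by $r$ for each visible hole.

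A typical band has about $m/J$ true holes. The approach works when $Jr^{-m/J}$ is at least a constant, which holds both for $J\approx m$ and for $J\approx\sqrt{m\lambda}$.

#### 3.2.1 The Band Mechanism

An *offer scheme* gives each agent $i$ finitely many prices with nonnegative weights, all determined by $P$ and $v_{-i}$. Its *load* is the total weight of accepted offers. Its *gain* is the sum, over accepted offers, of the weight times the bid minus the price.

Suppose the load is at most $C$ on every profile. Serve each agent with probability equal to her accepted weight divided by $C$. This rule is feasible and monotone, and by (1) its utility is the gain divided by $C$.

**Lemma 1** (after [HR08]). *For each integer $S\ge0$, there is a scheme $\mathcal L_S$ with load at most $1$ and gain at least $(\mathrm{FB}-v_{(2^S+1)})/(2(S+1))$.*

*Proof.* For $j=0,\dots,S$, offer each agent the $2^j$-th highest of the other bids (zero if there is none), with weight $2^{-j}/(S+1)$. At most $2^j$ agents accept offer $j$, which bounds the load.

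The top $2^j$ agents all face the price $v_{(2^j+1)}$. Apart from the factor $1/(S+1)$, offer $0$ gains $v_{(1)}-v_{(2)}$, and offer $j\ge1$ gains at least $(v_{(2^{j-1}+1)}-v_{(2^j+1)})/2$. These differences telescope. ∎

**Band Scheme $\mathcal B_m$.** Given an integer $m\ge1$, let $J=\min\{J_1,J_2\}$, where
$$
J_1=\lceil8(m+B(m))\rceil,\qquad J_2=\lceil8(\sqrt{m\lambda}+\ln\mu)\rceil.
$$
Set $t=p_{2m}$, $K=2m\mu$, $r=n^{4/J}$ and $a=\mu^{4/J}$. If $t=0$, make no offers.

Otherwise, let $t_w=(1-w/J)t$ for $w=0,\dots,J$, and let $N_w$ count the entries that are at least $t_w$. Thus $2m\le N_0\le\dots\le N_J=n$. *Band* $w\ge1$ is the interval $[t_w,t_{w-1})$. It is *usable* if
$$
N_w\le rN_{w-1}\quad\text{and}\quad\min\{N_w,K\}\le a\min\{N_{w-1},K\}.
$$
Let $h_w^i$ count the elements of $P\setminus v_{-i}$ in band $w$, and put $Z^i=\sum_{w\text{ usable}}r^{-h_w^i}$. For each usable $w$, offer agent $i$ the price $t_w$ with weight
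$$
\frac{r^{-h^i_w}}{Z^iN_{w-1}}.
$$

**Lemma 2.** *On every profile of error at most $m$, the scheme $\mathcal B_m$ has load at most $11$ and gain at least $t/(2J)$.*

*Proof.* Assume $t>0$. Let $h_w$ be the number of holes in band $w$, and let $Z=\sum_{w\text{ usable}}r^{-h_w}$.

**The normalizer.** We first show that
$$
Z\ge2\qquad\text{and}\qquad a\min\{1,m/Z\}\le2. \tag{2}
$$
The ratios in the two usability conditions are at least $1$, and their products over $w$ are at most $n$ and $\mu$ respectively. Each condition therefore fails for at most $J/4$ bands, so at least $J/2$ bands are usable.

Suppose $J=J_1$. Counting usable bands without holes gives $Z\ge J/2-m\ge3J/8\ge3$. Write $y=(\ln\mu)/m$. Using $J\ge8B(m)$ and then $\ln(2+y)\le\sqrt{2+y}$, we get
$$
a\le\sqrt{2+y}\le\sqrt2+\frac{y}{\ln(2+y)}=\sqrt2+\frac{B(m)}m\le\frac J{4m}.
$$
Hence $am/Z\le1$.

Suppose $J=J_2$. Then $a\le\sqrt e<2$. Since $\sum_w h_w\le m$, Jensen's inequality gives
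$$
Z\ge\frac J2r^{-2m/J}=\frac J2\exp\!\left(-\frac{8m\ln n}{J^2}\right)\ge4\sqrt\lambda\,(\ln n)^{-1/8}\ge4.
$$
This proves (2).

**What an agent sees.** Call $i$ *confirmed* if the value $v_i$ occurs in $P$ at least as often as in $v$. For a confirmed agent, $P\setminus v_{-i}$ consists of the holes and one more copy of $v_i$. For an unconfirmed agent, it consists of the holes alone. So $h_w^i=h_w+1$ if $i$ is confirmed and lies in band $w$, and $h^i_w=h_w$ otherwise. In particular,
$$
Z/2\le Z-1\le Z^i\le Z.
$$
At most $m$ values occur more often in $v$ than in $P$. The unconfirmed agents therefore occupy at most $m$ bands, and there are at most $m\mu+m\le K$ of them. Also, the number of bids that are at least $t_w$ lies in $[N_w/2,\,3N_w/2]$.

**Load.** Fix a usable band $w$. Three groups can accept its offer.

1. At most $3N_{w-1}/2$ agents lie above the band. They contribute at most $3r^{-h_w}/Z$.
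2. At most $N_w\le rN_{w-1}$ confirmed agents lie in the band. Each sees an extra hole, so they contribute at most $2r^{-h_w}/Z$.
3. At most $\min\{K,3N_w/2\}\le3aN_{w-1}/2$ unconfirmed agents lie in the band. They contribute at most $3ar^{-h_w}/Z$.

The third group is nonempty for at most $m$ bands. By (2), the load is at most $5+3a\min\{1,m/Z\}\le11$.

**Gain.** At least $N_{w-1}/2$ agents lie above a usable band $w$. Each exceeds the price by at least $t/J$ and has weight at least $r^{-h_w}/(ZN_{w-1})$. Summing over $w$ gives $t/(2J)$. ∎

*Proof of the upper bound in Theorem 2.* Let $\mathcal S_m$ combine $\mathcal B_m$ with $\mathcal L_S$ for $S=\lceil\log_2 3m\rceil$. Note that $S+1\le8\sqrt m\le J$. If the error is at most $m$, fewer than $3m$ bids exceed $t$. By Lemmas 1 and 2, $\mathcal S_m$ then has load at most $12$ and gain at least $\mathrm{FB}/(2J)$.

We claim that $J=O(\min\{m,\sqrt{m\lambda}\}+B(m))$. If $\ln\mu\le m$, this follows from $\ln\mu\le B(m)\ln3$. If $\ln\mu>m$, then $m\le B(m)\ln3$, so $J_1=O(B(m))$.

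To remove knowledge of the error, let $m_i=|P\setminus v_{-i}|\ge1$. Give agent $i$ her offers from $\mathcal S_{m_i}$, $\mathcal S_{m_i+1}$ and $\mathcal L_{\lceil\log_2n\rceil}$.

On any profile, of error $d$ say, each $m_i$ is $d$ or $d+1$. Only schemes $\mathcal S_m$ with $d\le m\le d+2$ are used, so the load is at most $3\cdot12+1=37$. Every agent receives her offers from $\mathcal S_{d+1}$, and $\mathcal L_{\lceil\log_2n\rceil}$ gains $\Omega(\mathrm{FB}/\ln n)$. The resulting mechanism has ratio $O(A(d+1)+B(d+1))$. ∎

#### 3.2.2 The Matching Lower Bound

Independent values would produce too many errors. We instead fix the size of each level of values, up to a small random number of agents who drop by one level. These numbers are geometric, so an agent who underbids is hard to distinguish from one more drop.

**Lemma 3.** *Let $J\ge2$, $s\ge1$ and $r\ge8$ be integers satisfying one of the following.*

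- *(Distinct case)* $\;Js\le\Delta$, $\;(r/2)^s\ge2J$, $\;sr^J\le n$.
- *(Tied case)* $\;s\le\Delta+1$, $\;r\ge2+4J/s$, $\;sr^J\le\mu\le n$.

*Then there is a list of multiplicity at most $\mu$ on which every mechanism has a profile of error at most $\Delta$ with $\mathrm{FB}=p_1\ge J$ and $U\le32$. In the distinct case, neither the list nor the profile has ties.*

*Proof.* **The instances.** *Level* $k\in\{1,\dots,J\}$ is the interval $[k,k+1)$. Put $M_k=3sr^{J-k}$, so that $Js\le\sum_kM_k\le n/2$. Fix $n-\sum_kM_k$ distinct *filler* values in $(0,1)$. For $\xi\in\{0,\dots,s\}^{J-1}$, with $\xi_0=\xi_J=0$, let
$$
n_k(\xi)=M_k+\xi_k-\xi_{k-1}\in[2M_k/3,\,4M_k/3].
$$
The distribution $Q_\xi$ takes all the fillers and $n_k(\xi)$ values from each level $k$, and assigns them to the agents uniformly at random. The level values and the list are as follows.

- *Distinct case.* Fix a set $C_k$ of $M_k+s$ points in level $k$. The level values are independent uniformly random subsets of the $C_k$. The list contains all the $C_k$ and all but $Js$ of the fillers. The error is always $Js$.
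- *Tied case.* All level-$k$ values equal $k$. The list contains $M_k$ copies of each $k$, and all the fillers. The error is at most $\sum_k\xi_k$.

Let $\theta=2/r$, and let $\pi(\xi)=\prod_{k=1}^{J-1}(1-\theta)\theta^{\xi_k}$ be the product geometric distribution. Define
$$
G=\{\xi:\max_k\xi_k<s\}\ \text{ (distinct case)},\qquad G=\{\xi:\textstyle\sum_k\xi_k<s\}\ \text{ (tied case)}.
$$
For $\xi\in G$, the error is at most $\Delta$. Moreover $\pi(G)\ge1/2$. In the distinct case this holds because $J\theta^s\le1/2$. In the tied case it follows from Markov's inequality, since $\mathbb E\sum_k\xi_k\le2J/(r-2)\le s/2$.

**Moving one agent down.** Let $X_k(\xi)$ and $U_k(\xi)$ be the expected total allocation and utility of level $k$ under $Q_\xi$. Index the fillers by $0$, so that $U_0\le X_0$.

Suppose $k\ge2$ and $\xi_{k-1}<s$. Draw a profile from $Q_\xi$, mark a uniformly random agent of level $k$, and lower her value to level $k-1$. In the distinct case, give her a uniformly random unused point of $C_{k-1}$. In the tied case, give her the value $k-1$. By symmetry, the result is a draw from $Q_{\xi+e_{k-1}}$ with a uniformly random marked agent of level $k-1$.

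Her value falls by less than $2$, so (1) and monotonicity give
$$
\frac{U_k(\xi)}{n_k(\xi)}\le\frac{2X_k(\xi)}{n_k(\xi)}+\frac{U_{k-1}(\xi+e_{k-1})}{n_{k-1}(\xi+e_{k-1})}.
$$
Also $U_1\le2X_1$. For $\xi\in G$ we can iterate down to level $1$, since each coordinate is raised at most once. Write $\xi^{jk}=\xi+e_j+\dots+e_{k-1}$, with $\xi^{kk}=\xi$. Then
$$
U_k(\xi)\le2\sum_{j=1}^k\frac{n_k(\xi)}{n_j(\xi^{jk})}X_j(\xi^{jk})\le4\sum_{j=1}^kr^{-(k-j)}X_j(\xi^{jk}).
$$

**Averaging.** We have $\pi(\xi)=(r/2)^{k-j}\pi(\xi^{jk})$, and the map $\xi\mapsto\xi^{jk}$ is injective. Since $4\sum_{k\ge j}2^{-(k-j)}\le8$,
$$
\sum_{\xi\in G}\pi(\xi)\sum_{k=0}^JU_k(\xi)\le8\sum_{\xi\in\{0,\dots,s\}^{J-1}}\pi(\xi)\sum_{j=0}^JX_j(\xi)\le8.
$$
Therefore
$$
\mathbb E_{Q_\xi}[U]\le16\quad\text{for some }\xi\in G. \tag{3}
$$
Under $Q_\xi$, some agent holds $p_1$ with probability at least $(M_J-s)/(M_J+s)=1/2$. One such profile has $U\le32$. ∎

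*Proof of the lower bound in Theorem 2.* Write $m=\Delta+1$. Lemma 3 gives $R\ge J/32$. Its profile has $\mathrm{FB}=p_1$, so supplying $\mathrm{FB}$ does not help. It remains to choose the parameters. If a choice below has $J<2$, the trivial bound $R\ge1$ suffices.

*The term $A(m)$.* Use the distinct case with
$$
J=\lfloor A(m)/10\rfloor,\qquad s=\min\{\lfloor\Delta/J\rfloor,\lceil\ln n\rceil\},\qquad r=\lceil8(2J)^{1/s}\rceil.
$$
The first two conditions are immediate. We have $\ln n\ge20$, $\ln(2J)\le\ln\ln n$ and $\lfloor\Delta/J\rfloor\ge m/(2J)$. Thus
$$
\frac{J\ln(2J)}s\le\max\left\{J,\frac{2J^2\ln\ln n}m\right\}\le\frac{\ln n}{10}.
$$
Since $r\le9(2J)^{1/s}$, we get $\ln(sr^J)\le\ln(1+\ln n)+J\ln9+(\ln n)/10\le\ln n$.

*The term $B(m)$.* Put $\ell=\ln\mu$, and use the tied case with
$$
J=\lfloor B(m)/10\rfloor,\qquad s=\min\{m,\lceil\ell\rceil\},\qquad r=8+\lceil4J/s\rceil.
$$
Again the first two conditions are immediate. From $B(m)\le\ell/\ln2$ we get $\ell\ge13$ and $4J\le\ell$. So $r\le10+\ell/m\le(2+\ell/m)^4$, and $\ln(sr^J)\le\ln(1+\ell)+0.4\ell\le\ell$. ∎

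## 4 Lists of Values for Online Random Order Arrival

Agents now arrive in uniformly random order. An agent's allocation and payment depend only on the bids received so far, and the mechanism is truthful for each fixed order. Define $R^{\rm on}(n,\Delta)$ in the same way as $R$, for online mechanisms, distinct lists and distinct true values.

**Theorem 3.** *For $n\ge16$ and $\Delta\ge0$,*
$$
R^{\rm on}(n,\Delta)=\Theta\big(A(\Delta+1)+\lambda\big).
$$
*The upper bound is attained by randomized sequential posted prices that know $\Delta$.*

*Proof sketch.* An online mechanism for distinct values can be run on tied values by breaking ties as agents arrive. It therefore inherits the lower bound for ties. For the upper bound, each band draws a random tolerance for holes and becomes available once few enough of its entries remain unseen. The full proof is in Appendix A.

For $\Delta=0$, Theorems 1 and 3 separate posted prices from general truthful mechanisms by a factor $\Omega(\log n/\log\log n)$. The lower bound holds for any visiting order chosen before seeing the bids.

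**Discussion and open directions.** Theorem 2 also covers predictions of finite precision. Suppose the list predicts the values rounded down to multiples of $\delta$, and apply the allocation rule to the rounded bids. The rule stays monotone. By (1), a guarantee $\mathrm{FB}/\alpha$ becomes $\mathrm{FB}/\alpha-2\delta$. The list is then a histogram, and $\mu$ is its largest bin count.

We have not optimized the constants in Theorems 2 and 3. We also leave open whether the offline bound can be attained with universal truthfulness, and whether the online bound can be attained without knowing $\Delta$.

## A Proofs from Section 4

### A.1 The lower bound in Theorem 3

Averaging an online mechanism over arrival orders gives an offline mechanism. So Theorem 2 yields $R^{\rm on}=\Omega(A(\Delta+1))$, and it remains to prove $R^{\rm on}(n,0)=\Omega(\lambda)$.

Take the tied construction with $\mu=n$ and $\Delta=0$. For large $n$, the parameters chosen above give $s=1$, $J=\Omega(\lambda)$ and $G=\{0\}$. By (3), every offline mechanism has expected utility at most $16$ under $Q_0$.

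Form a distinct list $P'$ by replacing the copies of each $k$ with $M_k$ distinct points of $[k,k+1)$. Let $\mathcal M$ be an online mechanism for $P'$. We build an offline allocation rule from it.

Draw the arrival order, and independently shuffle the points of each level. Pass the bids to $\mathcal M$ one at a time. A bid $z<1$ is passed unchanged. A bid $z\ge1$ is replaced by the next unused point of level $\min\{\lfloor z\rfloor,J\}$, or by the last point if none is left.

Fix the order, the shuffles and the other bids. An agent's replacement $\phi(z)$ is nondecreasing in $z$, and $\phi(z)\ge z-1$ for $z\le J$. Her allocation is $y(\phi(z))$ for a nondecreasing function $y$. Because $\mathcal M$ is online, $y$ depends only on earlier replacements, which her bid does not affect. The new rule is therefore monotone.

By (1), an agent of value $k\in\{1,\dots,J\}$ gets utility
$$
\int_0^ky(\phi(z))\,dz\ \ge\ \int_0^{k-1}y(z)\,dz\ \ge\ \int_0^{\phi(k)}y(z)\,dz-2y(\phi(k)).
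$$
This is her utility in $\mathcal M$ minus twice her allocation. Fillers have the same utility in both mechanisms.

Under $Q_0$, the mechanism $\mathcal M$ receives a uniformly random assignment of $P'$. Its expected utility is thus at most $16+2$, while $\mathrm{FB}\ge J$. ∎

### A.2 The upper bound in Theorem 3

We first handle the highest values, using the random-threshold argument of [QV23].

**Lemma 4.** *Given $t\ge0$ and an integer $J\ge1$, there is an online posted-price mechanism that earns at least $(\mathrm{FB}-t)/(16(J+1))$ whenever the values are distinct and at most $2^{J/2}$ of them exceed $t$.*

*Proof.* Assume $\mathrm{FB}>t$. Observe the first $\lfloor n/2\rfloor$ agents, and let $y$ be the larger of $t$ and their highest bid. Post to the others a uniformly random price among $q_k=t+(y-t)k/J$, for $k=0,\dots,J$.

With probability at least $1/4$, the second-highest agent is observed and the highest is not. Condition on such an observed set. Let $d_k$ count the remaining values above $q_k$, so $1=d_J\le d_0\le2^{J/2}$. At least $J/2$ indices $k<J$ have $d_k\le2d_{k+1}$, and each such price earns at least $(y-t)/(2J)$. The price $q_J$ earns $\mathrm{FB}-y$. The $J+1$ prices together earn at least $(\mathrm{FB}-t)/4$. ∎

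With $t=0$ and $J=\lceil2\log_2n\rceil$, Lemma 4 gives ratio $O(\ln n)$. It now suffices to obtain ratio $O(J)$ for
$$
m=\max\{\Delta+1,\lceil\lambda\rceil\},\qquad J=\lceil8\sqrt{m\lambda}\rceil,
$$
because $\min\{J,\ln n\}=O(A(\Delta+1)+\lambda)$.

Set $t=p_{100m}$. At most $101m\le2^{J/2}$ values exceed $t$, so Lemma 4 earns $\Omega((\mathrm{FB}-t)/J)$. We give a second mechanism that earns at least $t/(5J)$. A fair coin between the two completes the proof.

Assume $t>0$, and define $t_w$, $N_w$, $h_w$ and the bands as in Section 3.2.1. Now $N_0\ge100m$. If $N_w\le4N_{w-1}$ for some $w$, posting $t_w$ earns at least $(0.99/4.04)\,t/J\ge t/(5J)$.

Otherwise $4^J\le n$. Put $r=n^{2/J}\ge16$ and $\theta=r^{-2}$. Call band $w$ *usable* if $N_w\le rN_{w-1}$. At least $J/2$ bands are usable.

**Waiting Mechanism $\mathcal M_{\rm wait}$.** Each usable band independently draws an integer $c_w\ge0$ with $\Pr[c_w\ge c]=\theta^c$. The band is *open* once at most $c_w$ of its list entries remain unreported by earlier agents. Offer each arriving agent the lowest $t_w$ among the open bands, if there are any.

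Call an agent *listed* if her value is in $P$. Let $T_w$ be the set of listed agents with value at least $t_w$, and let $V_w=T_w\setminus T_{w-1}$. Since $0.99N_w\le|T_w|\le N_w$, we have $|T_w|\ge3|T_{w-1}|$. Hence, for every $k$,
$$
\sum_{w>k}\frac1{|V_w|}\le\frac1{|T_k|}. \tag{4}
$$

**A sale is likely.** For usable $w$, let $E_w$ be the event that $c_w\ge h_w$ and the last member of $T_w$ to arrive lies in $T_{w-1}$. These events are independent, because $E_w$ is independent of the other tolerances and of the relative order within $T_{w-1}$. Also
$$
\frac{\theta^{h_w}}{2r}\le\Pr[E_w]=\theta^{h_w}\frac{|T_{w-1}|}{|T_w|}\le\frac13.
$$
By Jensen's inequality and $J\ge8\lambda$,
$$
\sum_{w\text{ usable}}\Pr[E_w]\ge\frac J4\exp\!\left(-\frac{8m\ln n}{J^2}-\frac{2\ln n}J\right)\ge2\lambda(\ln n)^{-3/8}\ge1.
$$
Let $k$ be the first index at which the partial sum reaches $1$. That partial sum is at most $4/3$. Let $\tau$ be the time at which the last member of $T_k$ arrives.

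With probability at least $1-1/e$, some $E_w$ with $w\le k$ occurs. Band $w$ is then open when the last member of $T_w$ arrives, and her value exceeds $t_w$. So the item is sold by time $\tau$.

**A bad sale is unlikely.** A sale at price $t_w$ earns at least $t/J$ unless the buyer lies in band $w$. Such a bad sale by time $\tau$ falls into one of three cases.

1. **$c_w>h_w$ and $w\le k$.** The total probability is at most
$$
\sum_{\text{usable }w\le k}\theta^{h_w+1}\le2r\theta\cdot\frac43\le\frac16.
$$

2. **$c_w=h_w+j$ with $j\ge1$, and $w>k$.** At most $j$ members of $V_w$ arrive after $\tau$. So one of the last $j+1$ arrivals from $T_k\cup V_w$ lies in $T_k$, which has probability at most $(j+1)|T_k|/|V_w|$. By (4), the total is at most $\sum_{j\ge1}(j+1)\theta^j\le3/256$.

3. **$c_w\le h_w$.** The buyer is unlisted and arrives after all of $V_w$. There are at most $m$ unlisted agents. By (4), the total is at most $m/|T_0|\le1/99$.

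The mechanism therefore earns at least $t/J$ with probability at least
$$
1-\frac1e-\frac16-\frac3{256}-\frac1{99}>\frac15.
$$
This gives the required utility $t/(5J)$. ∎
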